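# Tangent Kernels by Completeness: A Short Proof of the Finite-Horizon Limit for the SGD Stability Cocycle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the kernel limit in the main theorem of *Beyond the Hessian Edge*. For multi-pass mini-batch SGD with Gaussian data and an affine regularizer gradient, the overlaps of finitely many tangent replicas with one another, with the iterate and with the teacher converge to deterministic kernels, in $L^1$ and uniformly on bounded time intervals. The argument has three parts: vectors computed from the data matrix in finitely many steps have deterministic limits, this property survives approximation in norm, and the iterates and tangents admit such approximations. No cavity expansion, response function, fixed-point argument or imported mean-field theorem is needed. A solvable example shows that the printed result requires three corrections. Convergence along the full sequence needs a condition on the labels, the Gaussian field law fails for training samples, and the proposed Volterra formula for the limit is incorrect.

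## 1. Introduction

A small change in the initial point of mini-batch SGD is carried forward by the derivative of the training map,

$$
\Phi_m=\big(I-\eta_{m-1}\nabla^2\widehat L_{B_{m-1}}(\Theta_{m-1})\big)\cdots\big(I-\eta_0\nabla^2\widehat L_{B_0}(\Theta_0)\big).\tag{1}
$$

Anonymous (2026), cited below as BHE, studies this product through finitely many tangent replicas $U^a_m=\Phi_mU^a_0$. Its main result, Theorem 3.1, asserts that their overlaps have deterministic high-dimensional limits. The argument takes four appendices and imports the dynamical mean-field theory (DMFT) of Fan & Wang (2026) for the iterates. That theory in turn uses a Poissonized discretization, a reduction to approximate message passing, and a contraction argument for a stochastic Volterra system. It does not apply directly to the pair (iterate, tangent), whose joint update is not globally Lipschitz. Nishiyama & Imaizumi (2026) treat the diffusion analogue of the iterates. Recent alternative proofs of DMFT (Reeves, 2025; Dandi et al., 2026; Bosch, 2026) cover stochastic iterations over a fixed or slowly growing number of steps, whereas one epoch here contains polynomially many.

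This paper proves the tangent limit directly. Our first result gives convergence, uniqueness and physicality of the kernels for every horizon, replica number and sublinear batch exponent allowed in BHE. It asks less of the loss and the initialization. It adds one hypothesis, almost-everywhere continuity in the label variables, which is already implied by the hypotheses of the theorem that BHE imports. Without that hypothesis we prove the same conclusion along subsequences, and concentration around the mean along the full sequence.

Our second result shows that the remaining claims cannot be proved as printed. The label hypothesis cannot be deleted. The projected fields follow the stated Gaussian law on a fresh sample, but not on the training set. The limit is not the fixed point named in Theorem F.12 of BHE. We do not derive continuous-time equations to replace that fixed point.

The proof reuses several known ideas. Gaussian conditioning is due to Bolthausen (2014) and Bayati & Montanari (2011), and was applied to SGD by Gerbelot et al. (2024). We use the one-direction-at-a-time form found in Lu (2021) and Reeves (2025), and the viewpoint of arbitrary finite computations from Yang (2020). Time discretization as a route to DMFT comes from Celentano et al. (2021), and freezing SGD gradients on short windows from Fan & Wang (2026). Uniformity in time uses the stopping-time idea of Aldous (1978). Our contribution is to work in the *closure* of the finite computations. Limits then exist by completeness, and one approximation lemma handles first the iterate and then the tangent.

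Section 2 fixes the model and Section 3 states the theorem. Section 4 gives the solvable example, and Section 5 outlines the argument. The complete proofs are in the appendices.

## 2. Problem Setting and Tangent Kernels

### 2.1. Dynamics and Assumptions

Fix integers $k,k_\star,q\ge1$ and a horizon $T>0$. Let $X\in\mathbb R^{n\times d}$ have rows $x_i^\top$, let $\Theta_\star\in\mathbb R^{d\times k_\star}$ be the teacher, and put $w_i=x_i^\top\Theta_\star$. The iterate $\Theta_m$ and the replicas $U^1_m,\dots,U^q_m$ lie in $\mathbb R^{d\times k}$ and satisfy

$$
\Theta_{m+1}=\Theta_m-\eta_m\Big[\frac1{\kappa_n}\sum_{i\in B_m}x_i\otimes f(x_i^\top\Theta_m,w_i,\varepsilon_i)+\frac1n g(\Theta_m)\Big],\tag{2}
$$

$$
U^a_{m+1}=U^a_m-\eta_m\Big[\frac1{\kappa_n}\sum_{i\in B_m}x_i\otimes D_1f(x_i^\top\Theta_m,w_i,\varepsilon_i)[x_i^\top U^a_m]+\frac1nU^a_m\Gamma^\top\Big].\tag{3}
$$

Here $g(u)=\Gamma u+g_0$ acts on rows. Epoch time $t$ corresponds to step $m_t=\lfloor tn^{1-\alpha}\rfloor$.

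**Assumption 2.1** (High-dimensional regime)**.** We have $n,d\to\infty$ with $n/d\to\phi\in(0,\infty)$, and we index the sequence by $d$.

1. The entries of $X$ are i.i.d. $\mathcal N(0,1/d)$. The batches $B_m$ are i.i.d. uniform $\kappa_n$-subsets of $[n]$, independent of $X$.
2. For some $\alpha\in[0,1)$, we have $\kappa_n/n^\alpha\to\bar\kappa>0$ and $\eta_{m_t}/n^\alpha\to\bar\eta(t)$ uniformly on $[0,T]$, with $\bar\eta$ continuous.
3. The map $f:\mathbb R^k\times\mathbb R^{k_\star}\times\mathbb R\to\mathbb R^k$ is measurable and $C^2$ in its first argument, and $f$, $D_1f$, $D_1^2f$ are bounded.
4. The arrays $\Theta_0,\Theta_\star,U_0^a,\varepsilon$ are deterministic. The number $u^\top v/d$ converges whenever $u,v$ are chosen among the all-ones vector $\mathbf 1$ and the columns of $\Theta_0,\Theta_\star,U_0^a$. The empirical law of $\varepsilon$ converges in $W_2$ to a law $\mu_\varepsilon$.

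These conditions follow from Assumptions A.2–A.5 and F.1 of BHE. Write $C^{\star,\star}=\lim\Theta_\star^\top\Theta_\star/d$.

**Assumption 2.2** (Label continuity)**.** For each $\xi$, the map $(w,\varepsilon)\mapsto f(\xi,w,\varepsilon)$ is continuous at $\nu$-almost every point, where $\nu=\mathcal N(0,C^{\star,\star})\otimes\mu_\varepsilon$.

This holds in the logistic model of BHE, where the discontinuities lie on a curve of measure zero. It also holds in Fan & Wang (2026), where $f$ is $C^2$ in all its arguments.

### 2.2. Kernels

**Definition 2.3** (Replicated kernels)**.** For $a,b\in[q]$ and $t,s\in[0,T]$, set

$$
Q^{ab,(d)}_{t,s}=\tfrac1d(U^a_{m_t})^\top U^b_{m_s},\qquad S^{a,(d)}_{t,s}=\tfrac1d(U^a_{m_t})^\top\Theta_{m_s},\qquad M^{a,(d)}_t=\tfrac1d(U^a_{m_t})^\top\Theta_\star .
$$

As in BHE, the tuple $\mathfrak X^{(d)}=(\mathbf Q^{(d)},\mathbf S^{(d)},\mathbf M^{(d)},\mathbf Q^{(d)})$ repeats its first component. The norm $\|\cdot\|_{\lambda,T}$ is the supremum of the Frobenius norms of all blocks, weighted by $e^{-\lambda\max(t,s)}$, or by $e^{-\lambda t}$ for $\mathbf M$.

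**Definition 2.4** (Physical tuple)**.** A deterministic tuple $(\mathbf Q,\mathbf S,\mathbf M,\mathbf Q)$ is *physical* if, for every $t\in[0,T]$,

$$
\begin{pmatrix}[Q^{ab}_{t,t}]&[S^a_{t,t}]&[M^a_t]\\ [S^a_{t,t}]^\top&C^{\vartheta,\vartheta}_{t,t}&C^{\vartheta,\star}_t\\ [M^a_t]^\top&(C^{\vartheta,\star}_t)^\top&C^{\star,\star}\end{pmatrix}\succeq0.\tag{4}
$$

Here $C^{\vartheta,\vartheta}_{t,s}$ and $C^{\vartheta,\star}_t$ are the limits of $\Theta_{m_t}^\top\Theta_{m_s}/d$ and $\Theta_{m_t}^\top\Theta_\star/d$. Their existence is part of the theorem below.

## 3. Main Results

**Theorem 3.1** (Finite-horizon replicated tangent limit)**.** *Let Assumption 2.1 hold.*

1. *Under Assumption 2.2, there is a unique deterministic tuple $\mathfrak X_\star=(\mathbf Q_\star,\mathbf S_\star,\mathbf M_\star,\mathbf Q_\star)$ such that*
$$
\mathbb E\,\big\|\mathfrak X^{(d)}-\mathfrak X_\star\big\|_{\lambda,T}\longrightarrow0\qquad\text{for every }\lambda\ge0.\tag{5}
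$$
*The iterate kernels converge in the same sense. The tuple $\mathfrak X_\star$ is physical and $\frac12$-Hölder in time.*

2. *Without Assumption 2.2, every subsequence has a further subsequence along which the conclusion of part 1 holds. In particular, $\mathbb E\|\mathfrak X^{(d)}-\mathbb E\mathfrak X^{(d)}\|_{\lambda,T}\to0$ along the full sequence.*

Equation (5) is statement (13) of BHE, and the case $\lambda=0$ gives its uniform statements (14)–(16). The assertion about projected fields takes the following form.

**Corollary 3.2** (Projected fields)**.** *Under Assumptions 2.1 and 2.2, fix finitely many times $t_\ell\in[0,T]$.*

1. *For an independent $x\sim\mathcal N(0,I_d/d)$, the vector $(x^\top U^a_{m_{t_\ell}},x^\top\Theta_{m_{t_\ell}},x^\top\Theta_\star)_{a,\ell}$ converges in law to the Gaussian lift, that is, the centered Gaussian vector whose covariances are the limiting kernels.*
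2. *The empirical law over $i\in[n]$ of $(x_i^\top U^a_{m_{t_\ell}},x_i^\top\Theta_{m_{t_\ell}},w_i,\varepsilon_i)_{a,\ell}$ converges in $W_2$, in probability, to a deterministic law.*

The volume-growth law, Theorem 3.3 of BHE, also follows.

**Corollary 3.3** (Characteristic $q$-volume growth)**.** *Under the same assumptions, let $\mathbf G^{(d)}_t=[\operatorname{Tr}Q^{ab,(d)}_{t,t}]_{a,b}$, with limit $\mathbf G_t$. Suppose that $\mathbf G_t\succ0$ on $\{0\}\cup[\tau,T]$, where $\tau>0$. Then $\frac1{2t}\log\det(\mathbf G^{(d)}_t(\mathbf G^{(d)}_0)^{-1})$ is defined on $[\tau,T]$ with probability tending to one, and it converges uniformly there, in probability, to $\frac1{2t}\log\det(\mathbf G_t\mathbf G_0^{-1})$.*

## 4. An Explicit Rank-One Specialization

One example accounts for all the differences between Section 3 and the printed statements. Take

$$
n=d,\quad k=k_\star=q=1,\quad \alpha=0,\quad \kappa_n=\eta_m=1,\quad g=0,\quad \Theta_0=0,\quad \Theta_\star=U_0=\mathbf 1 .
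$$

Use the identity activation, the loss $L(\hat y,y)=y(1-\cos\hat y)$ and the label $y=\mathbb 1\{\varepsilon>0\}$. Then $f(\xi,w,\varepsilon)=\mathbb 1\{\varepsilon>0\}\sin\xi$. With either noise sequence below, every hypothesis of BHE's Theorem 3.1 holds. Let $\mu_{\rm MP}$ be the Marchenko–Pastur law of ratio one.

**Proposition 4.1** (Obstructions to the printed statements)**.** *Fix $t\in(0,T]$.*

1. *If $\varepsilon_i\equiv1$, then $M_{\star,t}=\int e^{-tx}\mu_{\rm MP}(dx)>e^{-t}$. The fixed-point equation (172) of BHE gives $e^{-t}$.*
2. *If $\varepsilon_i\equiv1$, then, in probability,*
$$
\frac1n\sum_{i=1}^n(x_i^\top U_{m_t})\,w_i\longrightarrow\int xe^{-tx}\mu_{\rm MP}(dx)<M_{\star,t}.
$$
*Hence the training fields do not converge to the Gaussian lift, contrary to Corollary F.13 of BHE.*
3. *If $\varepsilon_i\equiv(-1)^d/d$, then $M^{(d)}_t$ has no limit.*

The first two failures have a common cause. Step 3 in the proof of BHE's Proposition F.11 treats the training projections as Gaussian vectors whose covariances are the parameter overlaps. This ignores the dependence of the trajectory on each training sample.

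## 5. Proof Roadmap and Technical Contributions

Start from the initial conditions, the labels, and the weighted number of times each sample is drawn in each time interval. Allow finitely many linear combinations, row-wise Lipschitz maps on $\mathbb R^n$, and multiplications by $X$ or $X^\top$. Call a vector *tame* if such computations approximate it to any accuracy in normalized Euclidean norm. Appendix B makes this precise and proves the following.

**Proposition 5.1** (Gaussian closure)**.** *The tame vectors form a convergent family in the sense of Definition B.1. In particular, $u^\top v/d$ converges in probability to a constant for any tame $u,v\in\mathbb R^d$.*

It remains to show that $\Theta_{m_t}$ and $U^a_{m_t}$ are tame. Freezing the state on windows of length $\delta$ costs $O(\sqrt\delta)$, by one martingale inequality (Appendix C). This settles the iterate.

For the tangent, freezing everything at once would produce the error term (change in curvature) $\times\,XU$. Both factors are controlled only in mean square, which is not enough. Appendix D therefore freezes $U$ first and keeps the curvature exact. It approximates the curvature afterwards, one window at a time. At that stage the frozen tangent is already known to be tame, so its large projections can be clipped. A stopping time and a tail bound then give (5).

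## Impact Statement

This is a mathematical paper with no data or deployed system. Its practical relevance is a caution: stability thresholds computed from a closure that ignores sample reuse need not describe multi-pass SGD.

## A. Notation and Imported Background

### A.1. Standing Conventions

A *sample vector* is a sequence, indexed by $d$, of random vectors in $\mathbb R^n$. A *parameter vector* is such a sequence in $\mathbb R^d$. On both spaces we use

$$
\langle u,v\rangle=\frac{u^\top v}{d},\qquad\|u\|^2=\langle u,u\rangle,\qquad\rho(u,v)=\limsup_{d\to\infty}\mathbb E\big[1\wedge\|u-v\|\big].
$$

The pseudometric $\rho$ vanishes exactly when $\|u-v\|\to0$ in probability. For a matrix with a fixed number of columns, $\|\cdot\|^2$ is summed over the columns, and words such as "tame" refer to each column. Constants $C$ do not depend on $d$, on a mesh size or on a clipping level. All bounds are for large $d$.

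Put $p=\kappa_n/n$ and $\gamma_m=\eta_m/\kappa_n$. Then

$$
p\to0,\qquad pn^{1-\alpha}\to\bar\kappa,\qquad pm_T\le C,\qquad\max_{m\le m_T}|\gamma_m|\le C.
$$

Let $D_m$ be the diagonal indicator matrix of $B_m$, and let $\mathcal F_m=\sigma(X,B_0,\dots,B_{m-1})$. For $I=[s,t]\subseteq[0,T]$, write $m\in I$ to mean $m_s\le m<m_t$. The *count vector* $N(I)$ has entries

$$
N(I)_i=\sum_{m\in I}\gamma_m\mathbb 1\{i\in B_m\}.
$$

Given a partition $(t_j)$ of a time interval, the $m_{t_j}$ are its *grid steps*, and $\underline m$ is the last grid step not exceeding $m$.

Write $f_i=f(\cdot,w_i,\varepsilon_i)$. For $Y\in\mathbb R^{n\times k}$, let $F(Y)$ and $F'(Y)$ have rows $f_i(Y_i)$ and $Df_i(Y_i)$. The *label vectors* are the columns of $(f_i(\xi))_{i\le n}$ for $\xi\in\mathbb Q^k$.

### A.2. Classical Facts

Besides elementary probability, the main proof uses two facts.

First, $\mathbb P(\|X\|_{\rm op}>1+\sqrt{n/d}+u)\le e^{-du^2/2}$ for $u\ge0$ (Davidson & Szarek, 2001, Theorem II.13). With $R=4+2\sqrt\phi$, this gives

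$$
\mathbb P(\|X\|_{\rm op}>r)\le e^{-dr^2/8}\qquad(r\ge R).\tag{6}
$$

Set $\Omega=\{\|X\|_{\rm op}\le R\}\in\mathcal F_0$ and $\mathbb E_\Omega[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbb 1_\Omega]$.

Second, the laws on $\mathbb R^r$ with finite second moment form a complete space under $W_2$. Convergence in $W_2$ is equivalent to weak convergence together with convergence of the second moment (Villani, 2009, Theorems 6.18 and 6.9). We apply such criteria in probability by passing to almost surely convergent subsequences.

## B. Gaussian Closure

This appendix constructs the tame vectors and proves Proposition 5.1. It does not use the dynamics.

### B.1. Convergent Families

**Definition B.1** (Convergent family)**.** A family of sample and parameter vectors is *convergent* if both conditions below hold.

- For any finitely many of its sample vectors, the empirical law of the rows converges in $W_2$, in probability, to a deterministic law.
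- The inner product of any two of its parameter vectors converges in probability to a constant.

Since $n/d\to\phi$, inner products of its sample vectors then converge as well.

**Lemma B.2** (Three extensions)**.** *A convergent family stays convergent when we adjoin any of the following:*

1. *a linear combination of members, or a Lipschitz function of finitely many sample members, applied row by row;*
2. *all $\rho$-limits of members;*
3. *a standard Gaussian vector $G$ in $\mathbb R^n$ or $\mathbb R^d$ that is independent of the family.*

*Proof.* For part 1, Lipschitz maps act continuously in $W_2$, and inner products are bilinear.

For part 2, coupling rows with equal indices shows that the empirical laws of $Y$ and $Y'$ are within $W_2$-distance $\sqrt{d/n}\,\|Y-Y'\|$. Suppose that $\rho(Y^j,Y)\to0$ and that $Y^j$ has limit law $\mu_j$. Then $(\mu_j)$ is Cauchy. By the triangle inequality, its limit is the limit law of $Y$. The same argument in $\mathbb R$ shows that $\|u\pm v\|$ converge to constants when $u,v$ are $\rho$-limits of parameter members. Polarization gives the convergence of $\langle u,v\rangle$.

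For part 3, condition on the family and let $Y$ have limit law $\mu$. For bounded continuous $\psi$, the average $n^{-1}\sum_i\psi(Y_i,G_i)$ has conditional variance $O(1/n)$. Its conditional mean tends to $\int\psi\,d(\mu\otimes\mathcal N(0,1))$. Second moments converge by the law of large numbers. On the parameter side, $\|G\|\to1$, and $\langle G,v\rangle$ is centered with conditional variance $\|v\|^2/d$. □

By parts 1 and 2, we may also adjoin linear combinations whose random coefficients converge in probability to constants.

**Definition B.3** (Seeds and tame vectors)**.** Let $V$ be a deterministic matrix with a fixed number, possibly zero, of $\langle\cdot,\cdot\rangle$-orthonormal columns in $\mathbb R^d$. A *seed family* is a convergent family that contains $V$ and $XV$, and whose members are functions of $XV$ and the batches. A vector is *computable* if it is obtained from seeds by finitely many operations of Lemma B.2(1) and multiplications by $X$ or $X^\top$. It is *tame* if it is a $\rho$-limit of computable vectors.

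Each of these operations is $\rho$-continuous, because $\mathbb P(\Omega)\to1$. The tame vectors are therefore closed under the operations and under $\rho$-limits.

*Proof of Proposition 5.1.* By Lemma B.2(2), it suffices to treat the vectors of one finite computation. We follow its steps and maintain a $\sigma$-field $\mathcal G$, a convergent family $\mathcal C$ of $\mathcal G$-measurable vectors, and orthonormal systems $y_1,\dots,y_r\in\mathbb R^n$ and $v_1,\dots,v_s\in\mathbb R^d$. Let $\Pi_n$ and $\Pi_d$ project onto their orthogonal complements. We require:

- **(i)** $\mathcal C$ contains every $y_l$, $X^\top y_l$, $v_j$ and $Xv_j$. Each seed, and each vector computed so far, is at $\rho$-distance zero from a member of $\mathcal C$.
- **(ii)** Given $\mathcal G$, the matrix $\Pi_nX\Pi_d$ has the law of $\Pi_n\widetilde X\Pi_d$, where $\widetilde X$ is an independent copy of $X$.

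At the start, $\mathcal C$ is the seed family, $r=0$, the $v_j$ are the columns of $V$, and $\mathcal G$ is generated by $XV$ and the batches. Linear and Lipschitz steps are covered by Lemma B.2(1).

Consider a step $u\mapsto Xu$. We may assume $u\in\mathcal C$. The norm of $\Pi_du=u-\sum_j\langle v_j,u\rangle v_j$ tends in probability to a constant $c$. If $c=0$, then $Xu$ is at $\rho$-distance zero from a linear combination of the $Xv_j$, which we adjoin.

If $c>0$, adjoin $v_{s+1}=\Pi_du/\|\Pi_du\|$. On the event $\Pi_du=0$, whose probability vanishes, use instead any $\mathcal G$-measurable unit vector in the range of $\Pi_d$. Then

$$
Xv_{s+1}=\sum_{l\le r}\langle X^\top y_l,v_{s+1}\rangle\,y_l+\Pi_nXv_{s+1}.\tag{7}
$$

The coefficients in the sum converge to constants. By (ii), given $\mathcal G$, the last term is a standard Gaussian vector in the range of $\Pi_n$. Take an auxiliary independent $G'\sim\mathcal N(0,I_n)$ and set

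$$
G=\Pi_nXv_{s+1}+(I-\Pi_n)G'.
$$

Then $G\sim\mathcal N(0,I_n)$ is independent of $\mathcal G$, and $\mathbb E\|(I-\Pi_n)G'\|^2=r/d\to0$. By (7) and Lemma B.2, adjoining $Xv_{s+1}$ keeps $\mathcal C$ convergent.

Now add $Xv_{s+1}$ to $\mathcal G$. By (7), this reveals only $\Pi_nXv_{s+1}$. That vector is conditionally independent of the restriction of $\Pi_nX$ to $\{v_1,\dots,v_{s+1}\}^\perp$, so (ii) persists. The vector $u$ now lies in the span of the $v_j$, and the case $c=0$ applies.

A multiplication by $X^\top$ is handled in the same way with the two sides exchanged. □

### B.2. The Inputs of SGD Are Tame

**Lemma B.4** (Counts)**.** *Adjoining all count vectors to a convergent family that is independent of the batches gives a convergent family.*

*Proof.* Let $N_i$ be row $i$ of $(N(I_1),\dots,N(I_J))$ and fix $\theta\in\mathbb R^J$. Put

$$
z_m=\exp\Big(\mathrm i\gamma_m\sum_j\theta_j\mathbb 1\{m\in I_j\}\Big)-1,\qquad c(t)=\frac{\bar\eta(t)}{\bar\kappa}\sum_j\theta_j\mathbb 1_{I_j}(t).
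$$

The batches are independent, and $\mathbb P(1,2\in B_m)\le p^2$. Hence

$$
\mathbb Ee^{\mathrm i\theta\cdot N_1}=\prod_{m<m_T}(1+pz_m)\longrightarrow\exp\Big(\bar\kappa\int_0^T(e^{\mathrm ic(t)}-1)\,dt\Big),
$$

$$
\mathbb Ee^{\mathrm i\theta\cdot(N_1-N_2)}=\prod_{m<m_T}\big(|1+pz_m|^2+O(p^2)\big)=\big|\mathbb Ee^{\mathrm i\theta\cdot N_1}\big|^2+O(p).
$$

The first limit is the characteristic function of a compound Poisson law $\pi$. Let $Y$ consist of finitely many sample members of the family, with limit law $\mu$. The second identity and exchangeability of the $N_i$ give, for every $\theta'$,

$$
\frac1n\sum_ie^{\mathrm i\theta'\cdot Y_i}\big(e^{\mathrm i\theta\cdot N_i}-\mathbb Ee^{\mathrm i\theta\cdot N_1}\big)\longrightarrow0\quad\text{in }L^2 .
$$

So the empirical characteristic function of $(Y,N)$ converges pointwise, in probability, to that of $\mu\otimes\pi$. Fourier inversion on smooth compactly supported test functions gives weak convergence in probability. Finally, $|N_1|$ is at most a constant times a $\mathrm{Binomial}(m_T,p)$ variable. Its fourth moment is therefore bounded, so the empirical second moments converge too. □

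**Lemma B.5** (Choice of seeds)**.** *Under Assumption 2.2, there is a seed family for which $\mathbf 1,\Theta_0,\Theta_\star,U^a_0,\varepsilon$, all count vectors and all label vectors are tame. Without Assumption 2.2, the same holds along a subsequence of any given subsequence.*

*Proof.* In the first case take $V$ empty. Take as seeds the listed vectors other than the label vectors. They form a convergent family by Assumption 2.1 and Lemma B.4.

The tame matrix $X\Theta_\star$ has i.i.d. Gaussian rows with covariance tending to $C^{\star,\star}$, so $(X\Theta_\star,\varepsilon)$ has limit law $\nu$. For bounded Lipschitz $\psi$, the function $|f(\xi,\cdot,\cdot)-\psi|^2$ is bounded and $\nu$-a.e. continuous. Thus, in probability,

$$
\frac1n\sum_i|f_i(\xi)-\psi(w_i,\varepsilon_i)|^2\longrightarrow\int|f(\xi,\cdot,\cdot)-\psi|^2\,d\nu .
$$

Such $\psi$ are dense in $L^2(\nu)$, so the label vectors are tame.

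In the second case choose $V$ with $k_\star$ columns whose span contains the columns of $\Theta_\star$. The label vectors are then functions of $XV$. Take as seeds $V$, $XV$ and all the listed vectors.

The inner products of the parameter seeds are bounded deterministic numbers. Any finite collection of columns from $XV$, $\varepsilon$ and the label vectors has independent rows, and its mean empirical laws are tight. A diagonal argument gives a subsequence along which these countably many numbers and mean laws converge. Chebyshev's inequality then gives weak convergence in probability of the empirical laws. The second moments converge for $XV$ by the law of large numbers, for $\varepsilon$ by assumption, and for the label vectors by boundedness. Lemma B.4 adjoins the counts. □

From now on we fix such a seed family, passing to the subsequence in the second case. Let $[z]_K$ denote $z$ with each entry clipped to $[-K,K]$.

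**Lemma B.6** (Nonlinear operations)**.** *Let $y,z\in\mathbb R^n$ and $Y\in\mathbb R^{n\times k}$ be tame.*

1. *We have $\rho(z,[z]_K)\to0$ as $K\to\infty$.*
2. *If the entries of $y$ are bounded by a constant, the entrywise product $yz$ is tame.*
3. *The arrays $F(Y)$ and $F'(Y)$ are tame.*

*Proof.* If $z$ has limit law $\mu$, then $\|z-[z]_K\|^2\to\phi\int(|x|-K)_+^2\,\mu(dx)$ in probability. This proves part 1.

If $|y_i|\le C$, then $y[z]_K=[y]_C[z]_K$ is a Lipschitz function of $(y,z)$. It lies within $C\|z-[z]_K\|$ of $yz$, which proves part 2.

For part 3 we use the formula of McShane (1934). Let $L$ be a common Lipschitz constant of the $f_i$. For a finite nonempty set $\Lambda\subset\mathbb Q^k$ and each coordinate $c$,

$$
0\le\min_{\xi\in\Lambda}\big\{f_i^c(\xi)+L|Y_i-\xi|\big\}-f_i^c(Y_i)\le2L\operatorname{dist}(Y_i,\Lambda).
$$

The minimum is a Lipschitz function of $Y$ and finitely many label vectors, so it is tame. If $Y$ has limit law $\mu$, the mean square of the right side tends to $4L^2\int\operatorname{dist}(x,\Lambda)^2\mu(dx)$. This vanishes as $\Lambda\uparrow\mathbb Q^k$, so $F(Y)$ is tame. Since $D_1^2f$ is bounded, $F'(Y)$ is a uniform limit of difference quotients of $F$, and is tame as well. □

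## C. Uniform Bounds

Recursions (2) and (3) share the form

$$
Z_{m+1}=Z_m-\Delta_m(Z_m),\qquad\Delta_m(Z)=\gamma_m\big(X^\top D_m\Psi_m(XZ)+p\,h(Z)\big).\tag{8}
$$

- For $Z=\Theta$, take $\Psi_m=F$ and $h(Z)=Z\Gamma^\top+\mathbf 1g_0^\top$.
- For $Z=U^a$, take $\Psi_m(Y)=A_m[Y]$ and $h(Z)=Z\Gamma^\top$. Here $A_m=F'(X\Theta_m)$, and $A_m[Y]$ has rows $A_{m,i}Y_i$.

In both cases $\Psi_m$ is $\mathcal F_m$-measurable and $C$-Lipschitz, and $\|\Psi_m(0)\|\le C$. Given $X$ there are finitely many batch sequences, so the conditional expectations below are finite sums.

**Lemma C.1** (Batch inequality)**.** *If each $Y_m$ is an $\mathcal F_m$-measurable matrix with $n$ rows and $l\le l'\le m_T$, then*

$$
\mathbb E\Big[\Big\|\sum_{l\le m<l'}\gamma_mD_mY_m\Big\|^2\,\Big|\,\mathcal F_l\Big]\le Cp\sum_{l\le m<l'}\mathbb E\big[\|Y_m\|^2\mid\mathcal F_l\big].\tag{9}
$$

*Proof.* Write $D_m=pI+(D_m-pI)$. By Cauchy–Schwarz and $pm_T\le C$,

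$$
\Big\|\sum_m\gamma_mpY_m\Big\|^2\le Cp\sum_m\|Y_m\|^2.\tag{10}
$$

The terms $\gamma_m(D_m-pI)Y_m$ are martingale differences, hence orthogonal. Their conditional second moments are $\gamma_m^2p(1-p)\|Y_m\|^2$. □

**Lemma C.2** (Size and increments)**.** *Let $Z$ be $\Theta$ or a replica, and put $\omega_m=1+\|Z_m\|^2$. Then*

$$
\mathbb P\Big(\max_{m\le m_T}\omega_m>r\Big)\le\frac C{r^2}\qquad(r>0).\tag{11}
$$

*For stopping times $\sigma\le\tau\le m_T$ with $\tau-\sigma\le\delta n^{1-\alpha}+1$,*

$$
\mathbb E_\Omega\|Z_\tau-Z_\sigma\|^2\le C(\delta+p).\tag{12}
$$

*Proof.* Put $\beta=1+\|X\|_{\rm op}^2$ and $\Delta=\Delta_m(Z_m)$. From (8),

$$
\|\Delta\|^2\le C\beta^2\omega_m,\qquad\mathbb E[\|\Delta\|^2\mid\mathcal F_m]\le Cp\beta^2\omega_m,\qquad\|\mathbb E[\Delta\mid\mathcal F_m]\|\le Cp\beta\sqrt{\omega_m}.
$$

The increment $\omega_{m+1}-\omega_m=\|\Delta\|^2-2\langle Z_m,\Delta\rangle$ therefore has conditional mean at most $Cp\beta^2\omega_m$ and conditional second moment at most $Cp\beta^4\omega_m^2$. Consequently

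$$
\mathbb E[\omega_{m+1}^2\mid\mathcal F_m]\le(1+Cp\beta^4)\,\omega_m^2 .
$$

Given $X$, apply the maximal inequality to the nonnegative supermartingale $\omega_m^2(1+Cp\beta^4)^{-m}$. It bounds the left side of (11) by $r^{-2}\omega_0^2\,\mathbb E(1+Cp\beta^4)^{m_T}$.

On $\Omega$ the integrand is bounded by a constant. In general it is at most $\exp(Cd^{3/4}\beta)$, because $\log(1+u)\le4u^{1/4}$ and $m_Tp^{1/4}\le Cm_T^{3/4}\le Cd^{3/4}$. Splitting $\Omega^c$ into the shells $R+j<\|X\|_{\rm op}\le R+j+1$ and using (6), its contribution is at most

$$
\sum_{j\ge0}\exp\big((Cd^{3/4}-d/8)(R+j)^2\big)\longrightarrow0 .
$$

This proves (11), and in particular $\mathbb E\max_m\omega_m\le C$.

For (12), write $Z_\sigma-Z_\tau=\sum_m\mathbb 1\{\sigma\le m<\tau\}\Delta_m(Z_m)$. The indicator is $\mathcal F_m$-measurable. Use (9) for the batch term and (10) for the affine term to get

$$
\mathbb E_\Omega\|Z_\tau-Z_\sigma\|^2\le Cp\,\mathbb E\big[(\tau-\sigma)\max_m\omega_m\big]\le C(\delta+p).\qquad\square
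$$

## D. Proof of the Finite-Horizon Replicated Tangent Limit

### D.1. Tameness of the Trajectories

**Lemma D.1** (Freezing)**.** *Let $Z$ be $\Theta$ or a replica. Suppose that, for every interval $I=[s,s']\subseteq[0,T]$ and every tame $\mathcal F_{m_s}$-measurable $Y\in\mathbb R^{n\times k}$,*

$$
\sum_{m\in I}\gamma_mD_m\Psi_m(Y)\quad\text{is tame.}\tag{13}
$$

*Then $Z_{m_t}$ is tame for every $t\in[0,T]$.*

*Proof.* Partition $[0,t]$ with mesh at most $\delta$. Keeping the same maps $\Delta_m$, define the adapted process

$$
\widehat Z_0=Z_0,\qquad\widehat Z_{m+1}=\widehat Z_m-\Delta_m(\widehat Z_{\underline m}).
$$

Across a cell $I=[s,s']$,

$$
\widehat Z_{m_{s'}}=\widehat Z_{m_s}-X^\top\sum_{m\in I}\gamma_mD_m\Psi_m(X\widehat Z_{m_s})-\Big(p\sum_{m\in I}\gamma_m\Big)h(\widehat Z_{m_s}).
$$

The last coefficient tends to $\int_I\bar\eta$. By (13) and induction over the cells, $\widehat Z_{m_t}$ is tame.

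Let $e_m=\max_{l\le m}\mathbb E_\Omega\|Z_l-\widehat Z_l\|^2$. By (9), (10) and the Lipschitz bounds, followed by (12),

$$
e_m\le Cp\sum_{l<m}\mathbb E_\Omega\|Z_l-\widehat Z_{\underline l}\|^2\le C(\delta+p)+Cp\sum_{l<m}e_l .
$$

Grönwall's inequality gives $e_{m_t}\le C(\delta+p)$, so $\rho(Z_{m_t},\widehat Z_{m_t})\le C\sqrt\delta$. Let $\delta\to0$. □

**Proposition D.2.** *For every $t\in[0,T]$, the matrices $\Theta_{m_t}$ and $U^a_{m_t}$ are tame.*

*Proof.* We check (13) twice.

**Step 1: the iterate.** The sum in (13) has rows $N(I)_if_i(Y_i)$. It is tame by parts 2 and 3 of Lemma B.6. Hence every $\Theta_{m_t}$ is tame, and so is every $A_{m_t}=F'(X\Theta_{m_t})$.

**Step 2: the accumulated curvature.** Put $H(I)=\sum_{m\in I}\gamma_mD_mA_m$, viewed as an $n\times k^2$ matrix. Partition $I$ into cells $I_j=[t_j,t_{j+1}]$ of length at most $\delta$. The array

$$
H^\delta=\sum_{m\in I}\gamma_mD_mA_{\underline m}
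$$

has rows $\sum_jN(I_j)_iA_{m_{t_j},i}$, so it is tame by Lemma B.6(2). Since $F'$ is Lipschitz, (9) and (12) give

$$
\mathbb E_\Omega\|H(I)-H^\delta\|^2\le Cp\sum_{m\in I}\mathbb E_\Omega\|\Theta_m-\Theta_{\underline m}\|^2\le C(\delta+p).
$$

Thus $H(I)$ is tame.

**Step 3: the tangent.** Now the sum in (13) is $H(I)[Y]$. Let $Y^K=[Y]_K$. By Lemma B.6(2), $H(I)[Y^K]$ is tame. The matrix $Y-Y^K$ is $\mathcal F_{m_s}$-measurable and the $A_m$ have bounded entries, so (9) gives

$$
\mathbb E\big[\|H(I)[Y-Y^K]\|^2\mid\mathcal F_{m_s}\big]\le C\|Y-Y^K\|^2 .
$$

By the conditional Jensen inequality, $\rho(H(I)[Y],H(I)[Y^K])\le C\rho(Y,Y^K)$. This tends to zero as $K\to\infty$ by Lemma B.6(1). So (13) holds for each replica. □

### D.2. Uniform Convergence of the Overlaps

*Proof of Theorem 3.1.* Work along the sequence or subsequence supplied by Lemma B.5. Put

$$
\mathbf Z_m=(U^1_m,\dots,U^q_m,\Theta_m,\Theta_\star),\qquad\mathsf K^{(d)}_{t,s}=\tfrac1d\mathbf Z_{m_t}^\top\mathbf Z_{m_s}.
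$$

Every kernel in the theorem is a block of $\mathsf K^{(d)}$. The bounds (11) and (12) hold for $\mathbf Z$, since they hold for each of its blocks.

**Step 1: fixed times.** By Propositions D.2 and 5.1, $\mathsf K^{(d)}_{t,s}$ converges in probability to a deterministic matrix $\mathsf K_{t,s}$. The norms $\|\mathbf Z_{m_t}\|$ and $\|\mathbf Z_{m_t}-\mathbf Z_{m_s}\|$ converge to constants as well. By (11), (12) and Fatou's lemma, these constants are at most $C$ and $C|t-s|^{1/2}$. Hence $\mathsf K$ is bounded and $\frac12$-Hölder. The matrix $\mathsf K_{t,t}$ is a limit of Gram matrices, so it is positive semidefinite. This is (4).

**Step 2: all times at once.** Fix $\zeta>0$ and a partition of $[0,T]$ with mesh $\delta$. By Step 1, if $\delta$ is small enough, then with probability tending to one all increments of $\mathbf Z$ between consecutive grid steps have norm at most $\zeta$.

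Let $\sigma$ be the first $m\le m_T$ with $\|\mathbf Z_m-\mathbf Z_{\underline m}\|>2\zeta$, and let $\sigma=m_T$ if there is none. Let $\tau$ be the first grid step at or after $\sigma$. If such an $m$ exists, then $\underline\sigma$ and $\tau$ are consecutive grid steps. On the preceding event this forces $\|\mathbf Z_\tau-\mathbf Z_\sigma\|>\zeta$. By (12),

$$
\limsup_{d\to\infty}\mathbb P\Big(\max_{m\le m_T}\|\mathbf Z_m-\mathbf Z_{\underline m}\|>2\zeta\Big)\le\frac{C\delta}{\zeta^2}.\tag{14}
$$

Cauchy–Schwarz and the Hölder bound give

$$
\sup_{t,s}\|\mathsf K^{(d)}_{t,s}-\mathsf K_{t,s}\|_{\rm F}\le2\max_m\|\mathbf Z_m\|\,\max_m\|\mathbf Z_m-\mathbf Z_{\underline m}\|+\max_{j,l}\|\mathsf K^{(d)}_{t_j,t_l}-\mathsf K_{t_j,t_l}\|_{\rm F}+C\sqrt\delta .
$$

Let $d\to\infty$, then $\delta\to0$, then $\zeta\to0$. By (11), (14) and Step 1, the left side tends to zero in probability.

**Step 3: convergence in mean.** That supremum is at most $C+\max_m\|\mathbf Z_m\|^2$, which is uniformly integrable by (11). It therefore tends to zero in $L^1$. The weights in $\|\cdot\|_{\lambda,T}$ are at most one, so (5) follows. Uniqueness follows from the triangle inequality.

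This proves part 1 and the first claim of part 2. Along each subsequence obtained in this way,

$$
\mathbb E\|\mathfrak X^{(d)}-\mathbb E\mathfrak X^{(d)}\|_{\lambda,T}\le2\,\mathbb E\|\mathfrak X^{(d)}-\mathfrak X_\star\|_{\lambda,T}\longrightarrow0 .
$$

Every subsequence contains such a subsequence, so the left side tends to zero along the full sequence. □

*Proof of Corollaries 3.2 and 3.3.* Given the training data and the batches, $(x^\top\mathbf Z_{m_{t_\ell}})_\ell$ is centered Gaussian with covariance $(\mathsf K^{(d)}_{t_\ell,t_{\ell'}})_{\ell,\ell'}$, which converges in probability. This proves the claim for a fresh sample. The training fields $X\mathbf Z_{m_{t_\ell}}$ and the vector $\varepsilon$ are tame, so Proposition 5.1 gives their limit law.

For the volume law, $\{\mathbf G_t:t\in\{0\}\cup[\tau,T]\}$ is a compact set of positive definite matrices. The function $\log\det$ is uniformly continuous on a neighborhood of this set, and $\mathbf G^{(d)}\to\mathbf G$ uniformly in probability. □

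## E. Proof of the Rank-One Specialization

This appendix is not needed for Theorem 3.1. It uses the theorem of Marchenko & Pastur (1967): for $n=d$, the empirical spectral law of $\Sigma=X^\top X$ converges weakly in probability to $\mu_{\rm MP}$, a law with a density on $[0,4]$ and mean one.

*Proof of Proposition 4.1.* Suppose that $\varepsilon_i\equiv1$, so Assumption 2.2 holds. Since $\sin0=0$, the iterate stays at zero. Hence

$$
U_{m+1}=(I-X^\top D_mX)U_m,\qquad\mathbb E[U_m\mid X]=(I-\Sigma/n)^m\mathbf 1 .
$$

The law of $\Sigma$ and the event $\Omega$ are invariant under orthogonal conjugation. On $\Omega$ the spectrum of $\Sigma$ lies in $[0,R^2]$. Therefore, for $j\in\{0,1\}$,

$$
\mathbb E_\Omega\langle U_{m_t},\Sigma^j\mathbf 1\rangle=\mathbb E_\Omega\,\frac1d\operatorname{Tr}\big[\Sigma^j(I-\Sigma/n)^{\lfloor tn\rfloor}\big]\longrightarrow\int x^je^{-tx}\mu_{\rm MP}(dx).
$$

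The variable $\langle U_{m_t},\Sigma^j\mathbf 1\rangle$ is $M^{(d)}_t$ for $j=0$, and it is the training average in part 2 for $j=1$. Both converge in probability to constants by Propositions D.2 and 5.1. Both are uniformly integrable on $\Omega$ by (11). The constants are therefore the displayed integrals.

Strict Jensen gives $\int e^{-tx}\mu_{\rm MP}(dx)>e^{-t}$. In equation (172) of BHE, this example has $C^{\vartheta,\star}\equiv0$, and its formula (192) gives drift coefficient $\cos0=1$. The equation becomes $M_t=1-\int_0^tM_r\,dr$, whose solution is $e^{-t}$. This proves part 1.

Since $\mu_{\rm MP}$ has mean one,

$$
\int xe^{-tx}\mu_{\rm MP}(dx)-M_{\star,t}=\int(x-1)(e^{-tx}-e^{-t})\,\mu_{\rm MP}(dx)<0 .
$$

The Gaussian lift assigns covariance $M_{\star,t}$ to these two fields, so part 2 follows.

Finally let $\varepsilon_i\equiv(-1)^d/d$. The empirical noise law tends to $\delta_0$ in every Wasserstein distance. For even $d$ the dynamics are those above, so $M_t^{(d)}\to\int e^{-tx}\mu_{\rm MP}(dx)<1$. For odd $d$ all labels vanish, so $U_m\equiv\mathbf 1$ and $M^{(d)}_t=1$. This proves part 3. □
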